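# Wireless Network Simplification under Fading: How Many Relays of a Diamond Network Must Be Awake?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian $N$-relay diamond network under finite-state ergodic fading, with known channel states and relays that can store data. How much of the capacity survives if only $k$ relays are awake in each time slot? For every joint fading law, we show that a fraction $\frac{k}{k+2}$ survives when $k$ is even, and an explicit, slightly smaller fraction when $k$ is odd. If the relays fade independently, and each wakes by comparing its own gains with fixed thresholds, then $k$ awake relays on average retain a fraction $\frac{k}{k+4}$. If all relays may listen but only $k$ may transmit at a time, the fraction is $1-1/\mu(k)$, where $\mu$ is the renewal function of the uniform distribution. In particular, one transmitting relay retains $1-1/e$. These guarantees hold up to additive gaps that are logarithmic in $N$ and $k$ and independent of the gains. Each fraction is the best possible one that does not depend on $N$. For i.i.d. states, long slots and large buffers, the first guarantee is approached by a linear-time rule that needs no channel statistics.

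## I. Introduction

A sleeping relay uses little energy and needs no coordination. Nazaroglu, Özgür and Fragouli [1] showed that in a Gaussian diamond network most relays can sleep. Whatever the gains and the number $N$ of relays, some $k$ of them provide approximately a fraction $\frac{k}{k+1}$ of the capacity, and this fraction is tight.

Those $k$ relays are chosen for one set of gains. When the channels fade, the useful relays change, and it is natural to let the awake set change with them. We ask what fraction of the ergodic capacity can be guaranteed when only $k$ relays are awake at any time.

Applying [1] to each fading state does not answer this question. Take two relays and two equally likely states. In one state, only relay 1 hears the source and only relay 2 reaches the destination. In the other, the roles are reversed. Each state has capacity zero as a static network. Yet if the working links have capacity $R$, the relays deliver rate $R$ by storing data. Keeping the same $k$ relays throughout does not answer the question either, since it gives no fraction independent of $N$ (Section V-C).

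Our main result is that a guarantee independent of $N$ still exists. With $\psi(x)=\frac{x}{x+1}$, the optimal fraction is
$$
\phi_k=\frac{\psi(\lfloor k/2\rfloor)+\psi(\lceil k/2\rceil)}{2}.\tag{1}
$$
Its first values are $\frac14,\frac12,\frac7{12},\frac23$, and it equals $\frac{k}{k+2}$ for even $k$. In the worst case, therefore, fading doubles the number of relays needed for a given fraction.

Choosing these relays requires comparing gains across the network in every slot. We next let each relay decide whether to wake without seeing the current gains of the others. For independently fading relays and an average budget of $k$, the optimal fraction is $\frac{k}{k+4}$, so the number of relays doubles once more. We also treat the case where listening is free and only transmission is limited. The table collects the worst-case fractions, all up to additive gaps.

| Gains | Constraint | Tight fraction |
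|---|---|---|
| static [1] | $k$ fixed relays | $k/(k+1)$ |
| fading, any joint law | $k$ awake per slot | $\phi_k$ |
| fading, independent relays | $k$ awake on average, local decisions | $k/(k+4)$ |
| static or fading | $k$ transmitting per slot | $1-1/\mu(k)$ |

The proofs assign a price to each relay, which replaces the $2^N$ cuts by a nested family. A few awake links suffice to serve such a family. A minimax argument, or a fixed-point argument for local decisions, then gives one schedule that serves every cut. Finally, we show that buffer occupancies can act as the prices, which yields an explicit algorithm.

## II. Related Work and Positioning

Network simplification has been extended to routing in general networks [3] and to half-duplex diamond networks [4]–[6]. These works select a fixed subnetwork for fixed gains. For large half-duplex diamond networks, the worst-case fractions for one and two relays are $1/4$ and $1/2$. Remark 3 relates these values to $\phi_1$ and $\phi_2$.

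A second line of work studies relay selection with buffers. Max-max selection [7] uses one receiving and one transmitting relay. The schemes of [8], [9] activate one link per slot. These papers analyze outage, diversity or throughput within a class of selection protocols. We compare against the capacity of the unrestricted network, and we are not aware of an earlier fraction guarantee of this kind under fading that is independent of $N$. Activation by local thresholds appears in multiuser diversity [10]. The loss from making decisions independently is akin to the correlation gap of [11].

We borrow several tools. The approximation of a cut by its strongest links, and the staircase network underlying our examples, come from [1]. The use of polymatroid intersection for partial decode-and-forward is due to Chern and Özgür [2]. Our price function is the Lovász extension [12], which was combined with a saddle-point argument for half-duplex scheduling in [13]. The analysis of the algorithm uses the quadratic potential of backpressure scheduling [14].

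## III. Model

A source $s$ communicates with a destination $d$ through full-duplex relays indexed by $[N]=\{1,\dots,N\}$. Time is divided into slots of equal length. The state $H[t]=(h_{is}[t],h_{id}[t])_{i\in[N]}$ is constant during slot $t$ and is known to all nodes in that slot. The state process is stationary and ergodic and takes finitely many values.

In slot $t$, a set $L[t]$ of relays listens and a set $T[t]$ transmits. The relays in $L[t]\cup T[t]$ are *awake*. Each channel use gives
$$
Y_i=h_{is}X_s+Z_i\quad(i\in L),\qquad Y_d=\sum_{i\in T}h_{id}X_i+Z.
$$
The noises are i.i.d. $\mathcal{CN}(0,1)$. Each node has average power at most $1$, the SNR being absorbed in the gains. Relays may store their observations and use arbitrary causal coding.

A *schedule* $\pi$ determines $(L[t],T[t])$ from the states up to slot $t$ and a random seed known to all nodes. It does not depend on the message or the noise. We distinguish two special kinds.

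- A schedule is *memoryless* if $(L[t],T[t])$ is drawn afresh in each slot from a fixed conditional law given $H[t]$.
- A schedule is *local* if the decisions of each relay $i$ depend on $H[t]$ only through $(h_{is}[t],h_{id}[t])$. They may also depend on the seed and on all past states. Locality restricts only the waking decisions, and coding rates may still adapt to the state.

Expectations involving a schedule include an average over the slots of the code.

Let $C$ be the capacity with unrestricted schedules. Let $C_k$ be the capacity when $|L\cup T|\le k$ in every slot, and $C_k^{\rm tx}$ the capacity when $|T|\le k$ in every slot. Let $C_k^{\rm loc}$ be the capacity with local schedules satisfying $\mathbb E|L\cup T|\le k$.

We write $R_{is}=\log(1+|h_{is}|^2)$, $R_{id}=\log(1+|h_{id}|^2)$ and $G=3\log(N+1)$. Logarithms are to base 2, and an empty maximum is $0$.

## IV. Main Results

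We call a fraction $\gamma$ *tight* for a restricted capacity $C'$ if, for every $\varepsilon>0$, there are an $N$ and $N$-relay networks with arbitrarily large $C$ such that $C'\le(\gamma+\varepsilon)C$. No larger fraction can then hold for all $N$, even with an additive gap that depends on $N$.

**Theorem 1.** *For every fading diamond network and every integer $k\ge1$,*
$$
C_k\ge\phi_k\,(C-G)-\log k.\tag{2}
$$
*The fraction $\phi_k$ is tight. It remains tight if all links fade independently and the constraint is relaxed to $\mathbb E|L\cup T|\le k$.*

A *threshold schedule* gives each relay two fixed thresholds, which may depend on the fading law. Relay $i$ listens when $R_{is}$ exceeds the first and transmits when $R_{id}$ exceeds the second. At equality it tosses a possibly biased coin of its own.

**Theorem 2.** *Suppose the pairs $(h_{is},h_{id})$, $i\in[N]$, are independent within a slot. For every real $k>0$,*
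$$
C_k^{\rm loc}\ge\frac{k}{k+4}\,(C-G)-\log\Big(1+\frac k2\Big),\tag{3}
$$
*and a threshold schedule achieves this bound. The fraction $\frac{k}{k+4}$ is tight within this class of networks.*

**Remark 1.** With separate budgets $\mathbb E|L|\le p$ and $\mathbb E|T|\le q$, the proof of Theorem 2 gives the tight fraction $(1+\frac1p+\frac1q)^{-1}$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and define
$$
\mu(x)=\sum_{j\ge0}\Pr(U_1+\dots+U_j\le x).
$$
The classical values are $\mu(1)=e$, $\mu(2)=e^2-e$ and $\mu(k)=2k+\frac23+o(1)$.

**Theorem 3.** *For every fading diamond network and every integer $k\ge1$,*
$$
C_k^{\rm tx}\ge\Big(1-\frac1{\mu(k)}\Big)(C-G)-\log N.\tag{4}
$$
*The fraction is tight, even among static networks.*

For $k=1,2,3$ these fractions are about $0.632$, $0.786$ and $0.850$.

For the last result, suppose the slots are long enough that any rate vector in the broadcast or multiple-access capacity region of a slot can be delivered within it. Amounts of data are normalized by the slot length. Let $R_{\max}>0$ bound all link capacities.

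**Theorem 4.** *Suppose also that the states are i.i.d. and each relay has a buffer of size $B\ge(k+1)R_{\max}$. There is a rule that wakes at most $k$ relays per slot and has long-run expected throughput at least the right side of (2) minus $R_{\max}^2/B$. It uses only the current gains, the buffer occupancies and a fair coin, and it runs in $O(N+k)$ time per slot.*

Section V sets up the common tools. Theorems 1–4 are proved in Sections VI–IX respectively.

## V. Approximating the Capacity under a Schedule

### A. Cut values

For a schedule $\pi$ and a set $\Lambda\subseteq[N]$, let
$$
c_\pi(\Lambda)=\mathbb E\Big[\max_{i\in T\cap\Lambda}R_{id}+\max_{i\in L\setminus\Lambda}R_{is}\Big],\qquad \omega(\pi)=\min_\Lambda c_\pi(\Lambda).
$$
Write $\omega$ for the value of $\omega(\pi)$ when $L=T=[N]$ in every slot.

**Lemma 1.** *A rate achievable with schedules from a given class is at most $\sup_\pi\omega(\pi)+G$, the supremum being over that class. A memoryless schedule $\pi$ supports every rate below $\omega(\pi)-\mathbb E\log\max(1,|L|)$.*

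The proof is in Appendix A. In particular,
$$
\omega-\log N\le C\le\omega+G.\tag{5}
$$

### B. Prices

Given prices $\lambda\in[0,1]^N$, let $\Lambda_\theta=\{i:\lambda_i>\theta\}$ and
$$
F_\pi(\lambda)=\int_0^1c_\pi(\Lambda_\theta)\,d\theta .
$$

**Lemma 2.** *$F_\pi$ is continuous and convex, and its minimum over $[0,1]^N$ is $\omega(\pi)$.*

*Proof.* Write each maximum as $\int_0^\infty\mathbf 1\{\max>x\}\,dx$ and integrate over $\theta$ first. This gives
$$
F_\pi(\lambda)=\mathbb E\int_0^\infty\Big(\max_{i\in T:\,R_{id}>x}\lambda_i+\max_{i\in L:\,R_{is}>x}(1-\lambda_i)\Big)dx,\tag{6}
$$
which is continuous and convex. As an average of cut values, $F_\pi$ is at least $\omega(\pi)$. Equality holds at the indicator vector of a minimum cut. $\square$

The memoryless schedules obeying a per-slot constraint form a polytope of conditional laws, on which $F_\pi(\lambda)$ is affine. The minimax theorem gives
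$$
\max_\pi\omega(\pi)=\min_\lambda\max_\pi F_\pi(\lambda).\tag{7}
$$
Under such a constraint we may therefore choose the schedule after seeing the prices. For given prices, put
$$
S(\theta)=\mathbb E\max_{i\notin\Lambda_\theta}R_{is},\qquad D(\theta)=\mathbb E\max_{i\in\Lambda_\theta}R_{id}.
$$
Their sum is a cut value of the unrestricted network, so
$$
S(\theta)+D(\theta)\ge\omega\quad\text{for all }\theta.\tag{8}
$$

### C. A staircase with blocked links

All our tightness results use one family of networks. There are $n$ types of relay and $M$ relays of each type. Each link is unblocked with probability $\delta$, independently over links and slots, and otherwise has gain zero. The unblocked links of a relay of type $j$ have capacities
$$
R_{is}=jR,\qquad R_{id}=(n+1-j)R.
$$
The case $M=\delta=1$ is the static staircase of [1].

**Lemma 3.** *This network has $\omega\ge(1-e^{-\delta M/2})\,nR$. If $M=\delta=1$, then $\omega\ge nR$.*

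*Proof.* Given $\Lambda$, let $m$ be the largest type with more than half of its relays outside $\Lambda$, or $m=0$ if there is none. If $m<n$, at least half of the relays of type $m+1$ lie in $\Lambda$. These two groups contribute $mR$ and $(n-m)R$ to the cut, each with probability at least $1-(1-\delta)^{M/2}$. $\square$

Fix a schedule. Let $L'\subseteq L$ be the listeners whose source link is unblocked, and $T'\subseteq T$ the transmitters whose destination link is unblocked. Let $P_m$ be the expectation of the largest type $j\le m$ present in $L'$, so that
$$
P_m=\sum_{l=0}^{m-1}\Pr\big(L'\text{ contains a type in }(l,m]\big).\tag{9}
$$
Define $P'_m$ in the same way from $T'$, after relabelling type $j$ as $n+1-j$. The cuts $\Lambda=\{\text{types}>m\}$ give
$$
\omega(\pi)\le vR,\qquad v=\min_{0\le m\le n}\big(P_m+P'_{n-m}\big).\tag{10}
$$

For Theorems 1 and 2 we take $\delta=M^{-2/3}$. As $M\to\infty$ with $n$ fixed, $\delta M\to\infty$, while the expected number $\eta=nM\delta^2$ of relays with both links unblocked tends to $0$. The budget $\mathbb E|L\cup T|\le k$ implies
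$$
\mathbb E|L'|+\mathbb E|T'|\le k+\eta.\tag{11}
$$
To prove that $\gamma$ is tight, it suffices to show $v\le(n+1)(\gamma+o(1))$ as $M\to\infty$, uniformly over admissible schedules. We then choose $n$, $M$ and $R$ large, in that order, and apply Lemmas 1 and 3 with (5).

This network also defeats the two simple approaches of Section I. A slot contains a source–destination path with probability at most $\eta$. Any $k$ fixed relays have a cut of value at most $k\delta nR$.

## VI. $k$ Awake Relays Retain a Fraction $\phi_k$

The idea is clearest for $k=2$. Given the prices, take the middle cut $\Lambda_{1/2}$, and in each slot activate the strongest source link and the strongest destination link that cross it. The destination link crosses every $\Lambda_\theta$ with $\theta\le\frac12$. The source link crosses every $\Lambda_\theta$ with $\theta\ge\frac12$. Hence $F_\pi(\lambda)\ge\frac12(S(\frac12)+D(\frac12))\ge\omega/2$. For larger $k$ we use a finer grid of cuts.

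*Proof of Theorem 1.* Fix $\lambda$. A *grid of size $g\ge0$* consists of the points $\theta_j=j/(g+1)$ for $1\le j\le g$. Set $\theta_0=0$ and $\theta_{g+1}=1$.

To use this grid on the first hop, let the relay with the largest $R_{is}$ outside $\Lambda_{\theta_j}$ listen, for each $j$ for which there is such a relay. It stays outside $\Lambda_\theta$ for $\theta\in[\theta_j,\theta_{j+1}]$. The first hop thus contributes at least $\frac1{g+1}\sum_{j=1}^gS(\theta_j)$ to $F_\pi(\lambda)$.

To use the grid on the second hop, let the relay with the largest $R_{id}$ in $\Lambda_{\theta_j}$ transmit. It belongs to $\Lambda_\theta$ for $\theta\in[\theta_{j-1},\theta_j]$. The second hop thus contributes at least $\frac1{g+1}\sum_{j=1}^gD(\theta_j)$.

By (8), the two contributions for the same $g$ add up to at least $\psi(g)\omega$. Now use size $\lfloor k/2\rfloor$ on one hop and $\lceil k/2\rceil$ on the other, with a fair coin deciding which is which. At most $k$ relays are awake, and $F_\pi(\lambda)\ge\phi_k\omega$. By (7), some memoryless schedule with $|L\cup T|\le k$ has $\omega(\pi)\ge\phi_k\omega$. Lemma 1 and (5) give (2).

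For tightness, consider the blocked staircase. Split $\{0,\dots,n\}$ between $j-1$ and $j$ for each type $j$ present in $L'$. This creates at most $|L'|+1$ blocks. By (9), $\sum_mP_m$ is the expected number of pairs $l<m$ in different blocks. By the Cauchy–Schwarz inequality, there are at most $\frac12(n+1)^2\psi(|L'|)$ such pairs. The same holds for $T'$. Bounding the minimum in (10) by the average yields
$$
v\le\frac{n+1}{2}\,\mathbb E\big[\psi(|L'|)+\psi(|T'|)\big].\tag{12}
$$
Let $g=\lfloor k/2\rfloor$. By concavity, every integer $j\ge0$ satisfies
$$
\psi(j)\le\psi(g)+(j-g)\big(\psi(g+1)-\psi(g)\big).
$$
Substituting this in (12) and using (11) gives $v\le(n+1)(\phi_k+\eta)$. $\square$

**Remark 2.** The proof shows that $g$ listeners and $g$ transmitters per slot retain $\frac{g}{g+1}$. The fraction of [1] thus survives fading, provided the two hops may use different relays.

**Remark 3.** The approximate capacity of a static half-duplex network is the maximum of $\omega(\pi)$ over random partitions $(L,T)$ of $[N]$ [4]. Regard an optimal partition as a fading state that erases the unused links. The proof then gives a half-duplex schedule that retains a fraction $\phi_k$ with $k$ relays awake at a time. This is also tight. The unblocked staircase with $M=2$ has approximate capacity at least $nR$, obtained by alternating the two copies, and (12) applies with $|L|+|T|\le k$. This upper bound covers fixed sets of $k$ half-duplex relays as well, but we do not prove that a fixed set attains it.

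## VII. Local Decisions Retain a Fraction $\frac{k}{k+4}$

We look for a schedule in which the relays act independently. Such schedules do not form a convex set of laws, so we replace (7) by a fixed-point argument.

Consider one hop, with independent link capacities $R_1,\dots,R_N$. An *option* is a pair $e=(i,\rho)$ with $\rho>0$ and $\nu_e=\Pr(R_i=\rho)>0$. Number the options $1,2,\dots$ in order of nonincreasing $\rho$. A *rule* is a vector $y$ with $0\le y_e\le\nu_e$. Under this rule, when $R_i=\rho$, relay $i$ independently becomes active with probability $y_e/\nu_e$.

Fix weights $w\in[0,1]^N$ and numbers $p,a>0$. Let $W_e$ be the largest weight of an active relay whose realized option is among the first $e$. Let $W_e^{-i}$ be the same maximum with relay $i$ omitted. For $e=(i,\rho)$, put
$$
\Delta_e=\mathbb E\big(w_i-W_{e-1}^{-i}\big)^+,\qquad \bar y_e=\min\Big\{\nu_e,\Big(p-\sum_{e'<e}y_{e'}\Big)^+\Big\}.
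$$
Call $y$ *$(w,p,a)$-balanced* if, for every $e$,
$$
y_e\in\operatorname*{argmax}_{0\le u\le\bar y_e}\;u\,(\Delta_e-a).\tag{13}
$$
Such a rule accepts an option when its marginal benefit exceeds $a$, until the budget $p$ is spent.

The next two lemmas give the two halves of Theorem 2. Both are proved in Appendix B.

**Lemma 4.** *A $(w,p,a)$-balanced rule activates at most $p$ relays on average, and*
$$
\mathbb E\int_0^\infty\max_{i\text{ active}:\,R_i>x}w_i\;dx\ \ge\ \int_a^{a+pa}\mathbb E\max_{i:\,w_i\ge\theta}R_i\;d\theta .
$$

**Lemma 5.** *Let $x_j,x'_j\ge0$ for $j\in[n]$, with $\sum x_j\le p$ and $\sum x'_j\le q$, where $p,q>0$. Put $A_m=\sum_{l=0}^{m-1}(1-e^{-x_{l+1}-\dots-x_m})$, and define $A'_m$ likewise from $x'$. Then*
$$
\min_{0\le m\le n}(A_m+A'_{n-m})\le\frac{n+1}{1+1/p+1/q}.
$$

*Proof of Theorem 2.* Let $\gamma=(1+1/p+1/q)^{-1}$, $a=\gamma/p$ and $b=\gamma/q$, so that $a+b+\gamma=1$. Rules $y$ and $z$ for the two hops define a memoryless local schedule $\pi(y,z)$. Map each triple $(\lambda,y,z)$ to the set of triples $(\lambda',y',z')$ such that:

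- $\lambda'$ minimizes $F_{\pi(y,z)}$;
- each $y'_e$ solves the maximization in (13), computed from $y$ with parameters $(1-\lambda,p,a)$;
- each $z'_e$ solves it, computed from $z$ with parameters $(\lambda,q,b)$.

The domain is a compact box. The image sets are nonempty and convex, by Lemma 2 and the linearity of (13) in $u$. The graph is closed because $F$, $\Delta_e$ and $\bar y_e$ are jointly continuous in their arguments. Kakutani's theorem provides a fixed point.

At the fixed point both rules are balanced, and $\omega(\pi)=F_\pi(\lambda)$. Apply Lemma 4 to both terms of (6), and then use (8):
$$
\omega(\pi)\ge\int_a^{a+\gamma}S(1-\theta)\,d\theta+\int_b^{b+\gamma}D(\theta)\,d\theta=\int_b^{b+\gamma}\big(S(\theta)+D(\theta)\big)d\theta\ge\gamma\omega .
$$
Now replace the rule on each link by the threshold rule with the same activation probability. Each variable $R_{is}\mathbf 1\{i\in L\}$ and $R_{id}\mathbf 1\{i\in T\}$ becomes stochastically larger. Since the relays are independent, no cut value decreases. Also $\mathbb E\log\max(1,|L|)\le\log(1+p)$. Lemma 1 and (5), with $p=q=k/2$, give (3).

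For tightness, take any local schedule on the blocked staircase. Let $(1-\delta)x_j$ be the expected number of relays of type $j$ in $L'$. Conditioned on the slot index, the seed and the past states, the events $\{i\in L'\}$ are independent and have probabilities at most $\delta$. We have $1-u\ge e^{-u/(1-\delta)}$ for $0\le u\le\delta$. Jensen's inequality therefore gives
$$
\Pr\big(L'\text{ contains no type in }(l,m]\big)\ge e^{-x_{l+1}-\dots-x_m}.
$$
Thus $P_m\le A_m$, and in the same way $P'_m\le A'_m$.

Put $p=\sum x_j$ and $q=\sum x'_j$. If either is zero, then $v=0$. Otherwise Lemma 5 gives $v\le(n+1)/(1+1/p+1/q)$. By (11), $p+q\le k+o(1)$. Since $1/p+1/q\ge4/(p+q)$, we obtain $v\le(n+1)(\frac{k}{k+4}+o(1))$. $\square$

**Remark 4.** Independence cannot be dropped from Theorem 2. Let $N>k$ and $\varepsilon=\sqrt{k/N}$, and draw the states independently over slots. With probability $\varepsilon$, all links have capacity $R$. Otherwise only the two links of one uniformly chosen relay do, and the other gains are zero. Then $\omega=R$. A relay whose links work cannot tell the two cases apart, so it listens with the same probability $y_i$ in both. The budget forces $\varepsilon\sum y_i\le k$. Hence $c_\pi(\emptyset)\le(\varepsilon+\frac1N\sum y_i)R\le2R\sqrt{k/N}$.

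## VIII. Limiting Only the Number of Transmitting Relays

The function $\mu$ vanishes for $x<0$ and satisfies $\mu(x)=1+\int_{x-1}^x\mu(u)\,du$ for $x\ge0$. Hence $\mu(0)=1$, and $\mu'(x)=\mu(x)-\mu(x-1)$ for almost every $x>0$. For tightness we need the following lemma, proved in Appendix B.

**Lemma 6.** *Let $0=s_0\le s_1\le\dots\le s_n\le k$. If $\sum_{l=0}^m(1-s_m+s_l)^+\le\kappa$ for all $0\le m\le n$, then $n+1\le\kappa\,\mu(k)$.*

*Proof of Theorem 3.* Fix $\lambda$ and let every relay listen. Draw $U$ uniformly from $[0,1)$ and put $\theta_j=\mu(U+j-1)/\mu(k)$ for $0\le j\le k$, so that $\theta_0=0$. For $1\le j\le k$, let the relay with the largest $R_{id}$ in $\Lambda_{\theta_j}$ transmit. As in Section VI, the second hop contributes to $F_\pi(\lambda)$ at least
$$
\mathbb E\sum_{j=1}^k(\theta_j-\theta_{j-1})D(\theta_j)=\int_0^k\frac{\mu'(x)}{\mu(k)}\,D\Big(\frac{\mu(x)}{\mu(k)}\Big)dx=\int_{1/\mu(k)}^1D(\theta)\,d\theta .
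$$
The first hop contributes $\int_0^1S(\theta)\,d\theta$. By (8), $F_\pi(\lambda)\ge(1-1/\mu(k))\,\omega$. Now (7), Lemma 1 and (5) give (4).

For tightness, take the static staircase. Let $s_m$ be the expected number of transmitters whose relabelled type is at most $m$. Since $P_{n-m}\le n-m$, (10) gives $m-P'_m\le n-v$. On the other hand, (9) and the union bound give
$$
m-P'_m\ge\sum_{l=0}^{m-1}(1-s_m+s_l)^+.
$$
Lemma 6 applies with $\kappa=n+1-v$, and yields $v\le(n+1)(1-1/\mu(k))$. $\square$

## IX. Algorithmic Complexity

The schedule obtained from (7) depends on the fading law. The following rule does not. Let $Q_i$ be the backlog of relay $i$, initially zero, and let $R'_{is}=(R_{is}-\log k)^+$. In each slot:

1. Set $\lambda_i=Q_i/B$. Assign the grid sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ to the two hops by a fair coin.
2. On the first hop, let $\sigma_j=\max_{i\notin\Lambda_{\theta_j}}R'_{is}$ for $1\le j\le g$, and $\sigma_0=0$. For each $j$, send $\sigma_j-\sigma_{j-1}$ units of new data to a relay attaining $\sigma_j$.
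3. On the second hop, with its own grid, let $\tau_j=\max_{i\in\Lambda_{\theta_j}}R_{id}$ for $1\le j\le g$, and $\tau_{g+1}=0$. For each $j$, let a relay attaining $\tau_j$ forward $\tau_j-\tau_{j+1}$ units.

*Proof of Theorem 4.* Find the best link among the relays priced in each grid interval, and then take running maxima. This computes all the choices in $O(N+k)$ time.

Let $u_i$ and $u'_i$ be the amounts that relay $i$ receives and forwards. By telescoping, every $\Gamma\subseteq[N]$ satisfies
$$
\sum_{i\in\Gamma}u_i\le\max_{i\in\Gamma\cap L}R'_{is},\qquad\sum_{i\in\Gamma}u'_i\le\max_{i\in\Gamma\cap T}R_{id}.
$$
These rates are feasible by (15) in Appendix A. A listener has at least $B/(k+1)\ge R_{\max}$ free space, and a transmitter has at least that much backlog. No buffer therefore overflows or runs short.

Put $V=\sum_i\big((1-\lambda_i)u_i+\lambda_iu'_i\big)$. Summation by parts gives, for the respective grids,
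$$
\sum_i(1-\lambda_i)u_i\ge\sum_j(1-\theta_j)(\sigma_j-\sigma_{j-1})=\frac{\sum_j\sigma_j}{g+1},
$$
$$
\sum_i\lambda_iu'_i\ge\sum_j\theta_j(\tau_j-\tau_{j+1})=\frac{\sum_j\tau_j}{g+1}.
$$
The current state and coin are independent of $\lambda$. As in Section VI, it follows that $\mathbb EV\ge\phi_k(\omega-\log k)$.

During the slot, $\Phi=\sum_iQ_i^2/(2B)$ increases by at most $\sum_i\lambda_i(u_i-u'_i)+R_{\max}^2/B$. Hence
$$
\sum_iu_i=V+\sum_i\lambda_i(u_i-u'_i)\ge V+\Phi[t+1]-\Phi[t]-\frac{R_{\max}^2}{B}.
$$
Sum over the slots and take expectations. The potential starts at zero and stays nonnegative, and at most $NB$ units remain undelivered. The throughput is thus at least $\phi_k(\omega-\log k)-R_{\max}^2/B$, and (5) completes the proof. $\square$

## X. Conclusions

With known channel states and storage at the relays, a fading diamond network can be simplified as effectively as a static one, up to a factor of two in the number of awake relays. In the worst case and up to additive gaps, the fraction $\frac{g}{g+1}$ needs $g$ relays for static gains and $2g$ awake relays under fading. It needs $4g$ on average when independently fading relays decide locally. Our examples approach the fading constants as $N$ grows, and the exact fractions for a given finite $N$ remain open.

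## Appendix A: Bounds on the Capacity under a Schedule (Proof of Lemma 1)

*Upper bound.* Condition on the seed and the whole state sequence. This fixes the schedule. Let $p_s$ and $p_i$ be the conditional input powers at a uniformly chosen channel use. Each has mean at most $1$. Apply the cut-set argument [15], and split each cut into its broadcast and multiple-access parts as in [1]. Up to the vanishing term from Fano's inequality, the rate is at most
$$
\mathbb E\log\Big(1+p_s\sum_{i\in L\setminus\Lambda}|h_{is}|^2\Big)+\mathbb E\log\Big(1+\Big(\sum_{i\in T\cap\Lambda}|h_{id}|\sqrt{p_i}\Big)^2\Big)\tag{14}
$$
for every $\Lambda$. The arguments of the two logarithms are at most
$$
\Big(1+\max_{L\setminus\Lambda}|h_{is}|^2\Big)(1+Np_s)\quad\text{and}\quad\Big(1+\max_{T\cap\Lambda}|h_{id}|^2\Big)\Big(1+N\sum_ip_i\Big).
$$
By Jensen's inequality, (14) is at most $c_\pi(\Lambda)+\log(1+N)+\log(1+N^2)\le c_\pi(\Lambda)+G$.

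*Lower bound.* Fix a value of $(H,L,T)$. Independent messages can be sent to the relays at rates $u\ge0$, and from the relays at rates $u'\ge0$, whenever
$$
\sum_{i\in\Gamma}u_i\le\max_{i\in\Gamma\cap L}(R_{is}-\log|L|)^+,\qquad\sum_{i\in\Gamma}u'_i\le\max_{i\in\Gamma\cap T}R_{id}\tag{15}
$$
for all $\Gamma\subseteq[N]$. For $u'$, this follows from the multiple-access capacity region. For $u$, duality [16] shows that the broadcast region contains the multiple-access region with powers $1/|L|$. The bounds $\log(1+\sum_{\Gamma\cap L}|h_{is}|^2/|L|)$ of that region dominate those in (15).

For a nondecreasing submodular function $f$ with $f(\emptyset)=0$, let $\mathcal P(f)$ be the set of $r\ge0$ with $\sum_{i\in\Gamma} r_i\le f(\Gamma)$ for all $\Gamma$. We use two standard facts about such functions [17, Chs. 44 and 46]:
$$
\mathcal P(f+f')=\mathcal P(f)+\mathcal P(f'),\qquad\max_{r\in\mathcal P(f)\cap\mathcal P(f')}\sum_ir_i=\min_\Lambda\big(f([N]\setminus\Lambda)+f'(\Lambda)\big).
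$$
Both right sides of (15) are functions of this kind. Let $f$ and $f'$ be their expectations. The second fact gives $r\in\mathcal P(f)\cap\mathcal P(f')$ with $\sum r_i\ge\omega(\pi)-\mathbb E\log\max(1,|L|)$. The first gives $r=\mathbb Eu=\mathbb Eu'$ for vectors $u,u'$ that depend on $(H,L,T)$ and satisfy (15).

Divide time into long frames, and code separately over the slots sharing each value of $(H,L,T)$. By ergodicity, relay $i$ can decode data at a rate approaching $r_i$ in one frame and forward it in the next. $\square$

## Appendix B: Three Combinatorial Inequalities (Proofs of Lemmas 4–6)

*Proof of Lemma 4.* The expected number of active relays is $\sum_e y_e$. It is at most $p$ because $y_e\le\bar y_e$ for every $e$.

Let $W_e^*$ be the largest weight of any relay, active or not, whose realized option is among the first $e$. We claim that
$$
\mathbb EW_e\ge\min\big\{pa,\ \mathbb E(W_e^*-a)^+\big\}.\tag{16}
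$$

*Case 1: $\sum_{e'\le e}y_{e'}=p$.* A relay realizes at most one option, and the relays are independent. Hence $\mathbb EW_{e'}-\mathbb EW_{e'-1}=y_{e'}\Delta_{e'}$. By (13), $y_{e'}>0$ implies $\Delta_{e'}\ge a$. Summing over $e'\le e$ gives $\mathbb EW_e\ge pa$.

*Case 2: $\sum_{e'\le e}y_{e'}<p$.* Let $\alpha_i$ and $\beta_i$ be the sums of $y_{e'}$ and $\nu_{e'}$, respectively, over the options $e'\le e$ of relay $i$. If $\alpha_i<\beta_i$, one of these options has $y_{e'}<\nu_{e'}$. The budget is not exhausted, so $y_{e'}<\bar y_{e'}$, and (13) gives $\Delta_{e'}\le a$. Since $W_e\ge W^{-i}_{e'-1}$,
$$
\mathbb E(w_i-W_e)^+\le a\qquad\text{whenever }\alpha_i<\beta_i.\tag{17}
$$
Independently of everything else, mark each relay $i$ with probability $(\beta_i-\alpha_i)/(1-\alpha_i)$, taken to be $0$ if $\alpha_i=1$. Let $K$ be the largest marked weight. Relay $i$ is marked or counted in $W_e$ with probability $\beta_i$, independently over $i$. Thus $\max(W_e,K)$ has the law of $W_e^*$.

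Condition on $K=\xi$, which does not change the law of $W_e$. If $\xi\le a$, then $(\max(W_e,\xi)-a)^+\le W_e$. If $\xi>a$, then
$$
(\max(W_e,\xi)-a)^+=W_e+(\xi-W_e)^+-a.
$$
Here $\xi$ is the weight of a relay covered by (17), so the expectation is again at most $\mathbb EW_e$. This proves (16).

By concavity, (16) implies
$$
\mathbb EW_e\ge\mathbb E\min\{pa,(W_e^*-a)^+\}=\int_a^{a+pa}\Pr(W^*_e\ge\theta)\,d\theta .
$$
For each $x\ge0$, the options with $\rho>x$ form an initial segment of the ordering. Therefore
$$
\mathbb E\max_{i\text{ active}:\,R_i>x}w_i\ge\int_a^{a+pa}\Pr\Big(\max_{i:\,w_i\ge\theta}R_i>x\Big)d\theta .
$$
Integrating over $x$ proves the lemma. $\square$

*Proof of Lemma 5.* Let $v$ denote the minimum, and assume $v>0$. Since $A_0=A'_0=0$, we have $A_n,A'_n\ge v$. For $m\ge1$, the definition gives $m-A_m=e^{-x_m}(m-A_{m-1})>0$. So $A_m$ is nondecreasing and
$$
x_m=\int_{A_{m-1}}^{A_m}\frac{du}{m-u}.
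$$
For $0<u<v$, let $m(u)$ be the least $m$ with $A_m\ge u$. Define $m'(u)$ likewise from $A'$. Summing the last identity gives $\int_0^v\frac{du}{m(u)-u}\le p$, and similarly for $m'$. By the Cauchy–Schwarz inequality,
$$
\int_0^v(m(u)-u)\,du\ge\frac{v^2}p,\qquad\int_0^v(m'(u)-u)\,du\ge\frac{v^2}q.\tag{18}
$$
Since $A_{m(u)-1}<u$, the definition of $v$ forces $A'_{n-m(u)+1}>v-u$. Hence $m(u)+m'(v-u)\le n+1$. The two integrals in (18) therefore add up to at most $v(n+1-v)$. This gives $v(1+1/p+1/q)\le n+1$. $\square$

*Proof of Lemma 6.* Let $J(x)$ be the number of indices $l$ with $s_l\le x$. For $x\ge0$, let $m$ be the largest such index. Then
$$
J(x)-\mathbb EJ(x-U_1)=\sum_{l=0}^m(1-x+s_l)^+\le\sum_{l=0}^m(1-s_m+s_l)^+\le\kappa .
$$
Since $J(x)=0$ for $x<0$, iterating gives
$$
J(k)\le\kappa\sum_{j=0}^{r-1}\Pr(U_1+\dots+U_j\le k)+\mathbb EJ(k-U_1-\dots-U_r).
$$
The last term tends to $0$ as $r\to\infty$, and $J(k)=n+1$. $\square$
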